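# Dual Convergence without Dual Solutions: the Modified Subgradient Algorithm on Semialgebraic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual sequence of the modified subgradient algorithm (MSG) with sharp Lagrangian converges if the dual problem has a solution, and is unbounded otherwise. We prove that in the second case it still converges once a fixed curve is subtracted. The result holds for feasible semialgebraic problems, exact subproblem solutions, the bounded stepsize rule of Burachik, Iusem and Melo, and a constant deflection ratio. It needs no convexity, smoothness or constraint qualification. The curve belongs to a Hardy field, so it does not oscillate, and it depends only on the problem and the deflection ratio. The proof rests on an existence theorem for semialgebraic accretive operators, which has two further consequences. First, every orbit of a semialgebraic map that is nonexpansive for a semialgebraic norm stays within bounded distance of a Hardy field curve. Second, on convex semialgebraic problems with affine equality constraints, the method of multipliers with bounded, nonsummable penalties converges in the same sense as MSG, and its limit is a lexicographic multiplier.

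**Keywords.** Nonconvex optimization, sharp Lagrangian, modified subgradient algorithm, nonexpansive map, semialgebraic set, Hardy field.

## 1 Introduction

Augmented Lagrangians close the duality gap for a wide class of nonconvex problems. They do not guarantee that the dual supremum is attained. For the sharp Lagrangian, attainment amounts to exact penalization, which already fails when $x$ is minimized subject to $x^2=0$. A dual method applied to such a problem produces iterates that leave every bounded set, and the usual convergence theory does not describe them.

The modified subgradient algorithm was introduced by Gasimov [15] and studied further in [9]. Burachik, Iusem and Melo [10] gave stepsize rules that do not use the optimal value. For their first rule, MSG-1, they proved that the whole dual sequence converges when a dual solution exists. When none exists, they proved that primal accumulation points are still optimal and that the dual sequence is unbounded. Dual convergence is also tied to attainment in the general framework of [11]. Divergent multipliers for infeasible convex problems are studied in [1].

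The same question arises for nonexpansive maps $T$ without fixed points. Pazy [19] proved that $T^kx/k$ converges in Hilbert space, and [7] obtains this limit for definable maps in finite dimension. The limit gives no direction when it is zero. Bauschke, Douglas and Moursi [4] conjectured that $T^kx/\|T^kx\|$ converges, and Ryu [21] disproved this in general. For linear predictors with convex, strictly decreasing losses, gradient descent converges in direction exactly when the regularization path does [17]. Finer results are known for two classes of maps. For piecewise affine $T$, Kohlberg [18] obtained $T^kx=kv+O(1)$. For the Shapley operator of a finite stochastic game, Bewley and Kohlberg [5] approximated $T^kx$ by a sum of fractional powers of $k$, with error $O(\log k)$.

In this paper we describe the divergent dual sequence up to an error that tends to zero. Consider a feasible semialgebraic problem without dual solutions, and fix the deflection ratio of MSG-1. Theorem 4.1 provides one nonoscillating curve $\Gamma$ such that

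$$(y_k,c_k)-\Gamma(s_0+\dots+s_{k-1})\quad\text{converges}$$

for every starting point, all admissible stepsizes $s_k$, and every choice of exact subproblem solutions. Its leading term is a rational power of its argument, with exponent in $(0,1/2)$. For convergence in direction alone, Theorem 4.2 covers both stepsize rules of [10] and all data definable in an o-minimal structure.

The main tool is Theorem 3.1: every semialgebraic m-accretive operator has a nonoscillating approximate trajectory with *integrable* residual. It also yields $T^kx=\gamma(k)+O(1)$, with $\gamma$ nonoscillating, for every semialgebraic map that is nonexpansive for a semialgebraic norm. This extends the estimate of [18] beyond piecewise affine maps, replaces the logarithmic error of [5] by a bounded one, and proves the conjecture of [4] for semialgebraic maps.

The idea of solving a recursion approximately in a real closed field of series is due to Bewley and Kohlberg [5]. We use a larger field, in which transfinitely many corrections can be summed. We then return to real functions through the model theory of Aschenbrenner, van den Dries and van der Hoeven [2, 3], which we quote without proof.

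The paper is organized as follows. Section 2 collects the material we need. Section 3 contains the existence theorem and its consequences for subgradient and proximal steps. Section 4 deals with MSG, and Section 5 with nonexpansive maps and the method of multipliers.

The symbol $\langle\cdot,\cdot\rangle$ denotes the Euclidean scalar product. The norm $\|\cdot\|$ is Euclidean unless another one is specified. A function is called *integrable* if it is integrable on some interval $[t_0,\infty)$.

## 2 Preliminaries

We study the problem

$$\text{minimize } f(x)\quad\text{s.t.}\quad x\in K,\quad h(x)=0. \tag{P}$$

Here $f:\mathbb R^n\to\mathbb R$ is lower semicontinuous (lsc), $h:\mathbb R^n\to\mathbb R^m$ is continuous, and $K$ is compact. We assume that (P) is feasible. The sharp Lagrangian and the dual function are

$$L(x,y,c)=f(x)-\langle y,h(x)\rangle+c\|h(x)\|,\qquad q(y,c)=\min_{x\in K}L(x,y,c).$$

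The function $q$ is finite, concave and bounded above on $\mathbb R^{m+1}$, and it is nondecreasing in $c$. Let $D_*$ be the set of its maximizers with $c\ge0$. By the Cauchy–Schwarz inequality,

$$L(x,\tilde y,\tilde c)\ge L(x,y,c)+(\tilde c-c-\|\tilde y-y\|)\,\|h(x)\|. \tag{2.1}$$

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function, norm or operator is semialgebraic if its graph is. We call (P) semialgebraic if $f$, $h$ and $K$ are. We use the Tarski–Seidenberg principle [6] in two forms. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. First-order properties of semialgebraic sets persist when their defining formulas are read in a real closed field containing $\mathbb R$.

**Definition 2.1** *An operator $A:\mathbb R^N\rightrightarrows\mathbb R^N$ is* m-accretive *for a given norm if, for every $\lambda>0$, the resolvent $J_\lambda=(I+\lambda A)^{-1}$ is single-valued, defined everywhere, and nonexpansive for that norm.*

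For such an operator,

$$a\in A(z)\iff z=J_\lambda(z+\lambda a). \tag{2.2}$$

In particular its graph is closed. If $T$ is nonexpansive for some norm, then $I-T$ is m-accretive for that norm. If $\varphi$ is proper, lsc and convex, then $\partial\varphi$ is m-accretive for the Euclidean norm.

**Definition 2.2** *A* Hardy field *is a field of germs at $+\infty$ of differentiable real functions that is closed under differentiation.*

A nonzero element of a Hardy field has an inverse, so it eventually has constant sign. Hence every element is eventually monotone and has a limit in $[-\infty,+\infty]$. A bounded element therefore has an integrable derivative.

We fix a maximal Hardy field $\mathcal H$. It contains $\mathbb R$ and the identity $t$, and it is real closed [2, 3]. Consequently, a semialgebraic condition on a curve $\gamma\in\mathcal H^N$ either holds for all large $t$ or fails for all large $t$. Moreover, a semialgebraic function of $\gamma$ belongs to $\mathcal H$.

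**Lemma 2.1** *Let $\psi\in\mathcal H$ be nonnegative.*

*(a) Suppose that $t_k\to\infty$ and that the numbers $s_k=t_{k+1}-t_k$ are positive and bounded. Then integrability of $\psi$ is equivalent to convergence of $\sum s_k\psi(t_k)$, and also to convergence of $\sum s_k\psi(t_{k+1})$.*

*(b) If $\psi$ is integrable and $\chi\in\mathcal H$ is positive and not integrable, then $\psi/\chi\to0$.*

**Proof.** Each of the three conditions in (a) forces $\psi$ to be eventually nonincreasing with limit zero. The tail of the integral then lies between the tails of the two sums, which differ by at most $\psi(t_{k_0})\sup_k s_k$. In (b), the limit of $\psi/\chi$ exists and cannot be positive. □

**Definition 2.3** *Let $F$ be an ordered differential field with field of constants $C=\{a:a'=0\}$. It is an* H-field *if the following hold:*

*(i) $a'>0$ whenever $a$ exceeds all constants;*

*(ii) every element bounded in absolute value by a constant differs from some constant by less than every positive constant.*

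*It has* small derivation *if it contains an element exceeding all constants whose derivative is $1$.*

For the H-closed fields below, this definition of small derivation is equivalent to the one in [2]. An H-field is *H-closed* if it is Liouville closed, $\omega$-free and newtonian in the sense of [2]. We need only the following three properties.

**Theorem 2.1**

*(a) Every H-field with constant field $\mathbb R$ has an H-closed extension with constant field $\mathbb R$.*

*(b) Any two H-closed fields with small derivation satisfy the same first-order sentences in the language of ordered differential rings.*

*(c) Every maximal Hardy field is H-closed, with constant field $\mathbb R$ and small derivation.*

**Proof.** See [2, Sections 11.7 and 14.5] for (a), [2, Section 16.6] for (b), and the main theorem of [3] for (c). □

## 3 Asymptotic solutions

The following theorem underlies the rest of the paper.

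**Theorem 3.1** *Let $A:\mathbb R^N\rightrightarrows\mathbb R^N$ be semialgebraic and m-accretive for a semialgebraic norm. Then there exist $\gamma,d\in\mathcal H^N$ such that $\|d\|$ is integrable and*

$$d(t)-\gamma'(t)\in A(\gamma(t))\quad\text{for all large }t. \tag{3.1}$$

We call $\gamma$ an *asymptotic solution* for $A$, and $d$ its *residual*.

### 3.1 Existence

We first solve (3.1) in a field of formal series. Consider the indices $0<1<2<\dots<\omega$. A *monomial* is a formal product $\mathfrak m=\prod_{i\le\omega}\ell_i^{r_i}$ with arbitrary real exponents. For finite $i$, one may think of $\ell_0=t$ and $\ell_{i+1}=\log\ell_i$.

For $\mathfrak m\ne1$, let $\nu(\mathfrak m)$ be the first index with a nonzero exponent, and let $\rho(\mathfrak m)$ be that exponent. We write $\mathfrak m\succ\mathfrak n$ if $\rho(\mathfrak m/\mathfrak n)>0$. This makes the monomials a divisible ordered group.

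Let $\mathbb M$ be the Hahn field of formal sums $\sum a_{\mathfrak m}\mathfrak m$, with real coefficients, whose support contains no strictly increasing infinite sequence. It is ordered by the sign of the leading coefficient. Let $\mathbb L$ be the subfield of series in which $\ell_\omega$ does not occur; it is one of the fields of logarithmic series of [13]. Both fields are real closed [2, Chapter 3]. Put

$$\mathfrak g_i=(\ell_0\cdots\ell_i)^{-1}\ \ (i<\omega),\qquad \mathfrak g=\prod_{i<\omega}\ell_i^{-1},\qquad \mathfrak g_\omega=\mathfrak g\,\ell_\omega,$$

and define

$$\mathfrak m'=\mathfrak m\sum_{i\le\omega}r_i\,\mathfrak g_i,\qquad \mathfrak m^*=\mathfrak m\,\mathfrak g_{\nu(\mathfrak m)}\quad(\mathfrak m\neq1).$$

Since $\mathfrak g_0\succ\mathfrak g_1\succ\dots\succ\mathfrak g_\omega$, termwise differentiation is well defined, for the same reason that products of Hahn series are. It is a derivation of $\mathbb M$ that preserves $\mathbb L$. The leading term of $\mathfrak m'$ is $\rho(\mathfrak m)\mathfrak m^*$. We also have $\ell_0'=1$ and $(1/\ell_\omega)'=-\mathfrak g$.

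The *leading monomial* of a nonzero vector $x$ of series is the largest monomial occurring in its components. We write $x\preceq\mathfrak m$, respectively $x\prec\mathfrak m$, if all monomials occurring in $x$ satisfy that inequality.

**Lemma 3.1**

*(a) The map $\mathfrak m\mapsto\mathfrak m^*$ is strictly increasing, and $\mathbb M$ is an H-field with constant field $\mathbb R$ and small derivation.*

*(b) For a monomial $\mathfrak m\ne1$ of $\mathbb L$, the monomial $\mathfrak m^*/\mathfrak g$ has the same $\nu$ and $\rho$ as $\mathfrak m$. Every monomial of $\mathbb L$ greater than $\mathfrak g$ equals $\mathfrak m^*$ for some $\mathfrak m\succ1$ of $\mathbb L$.*

*(c) Let $x\in\mathbb L^N$, and let $\mathfrak m\succ1$ be a monomial of $\mathbb L$. If $x\preceq\mathfrak m$, then*

$$x'-\rho(\mathfrak m)\,\mathfrak g_{\nu(\mathfrak m)}\,x\prec\mathfrak m^*. \tag{3.2}$$

*In particular $x'\preceq\mathfrak m^*$, and $x'\prec\mathfrak m^*$ if $x\prec\mathfrak m$. If $x\preceq1$, then $x'\prec\mathfrak g$.*

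**Proof.** (a) Take $\mathfrak m\prec\mathfrak n$, both different from $1$. If $\nu(\mathfrak m)=\nu(\mathfrak n)$, then clearly $\mathfrak m^*\prec\mathfrak n^*$. Otherwise, their exponents first differ at $j=\min\{\nu(\mathfrak m),\nu(\mathfrak n)\}<\omega$. Passing to $\mathfrak m^*$ and $\mathfrak n^*$ subtracts $1$ from all exponents with index at most $j$, so the order is preserved.

It follows that if $a\mathfrak m$ is the largest nonconstant term of a series, then $a\rho(\mathfrak m)\mathfrak m^*$ is the leading term of its derivative. Hence the constants are the reals, and condition (i) of Definition 2.3 holds. Condition (ii) holds because a bounded series is a real number plus terms smaller than $1$. The element $\ell_0$ shows that the derivation is small.

(b) The exponents of $\mathfrak g_\nu/\mathfrak g$ vanish up to index $\nu$, which gives the first claim. Given $\mathfrak d\succ\mathfrak g$, take $\mathfrak m=\mathfrak d/\mathfrak g_\nu$ with $\nu=\nu(\mathfrak d/\mathfrak g)$.

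(c) Write $x=v\mathfrak m+\tilde x$ with $v\in\mathbb R^N$ and $\tilde x\prec\mathfrak m$. By (a) we have $\tilde x'\prec\mathfrak m^*$, and (3.2) follows. For the last claim, (b) gives $\mathfrak n^*\prec\mathfrak g$ for all monomials $\mathfrak n\prec1$ of $\mathbb L$. □

By the Tarski–Seidenberg principle, $A$, its resolvents and the norm extend to $\mathbb L^N$. The map $J_\lambda$ is nonexpansive and satisfies (2.2) for every positive $\lambda\in\mathbb L$. The norm is equivalent to the maximum norm with real constants, so $x$ and $\|x\|$ have the same leading monomial.

**Proposition 3.1** *Under the assumptions of Theorem 3.1, there exist $\gamma,d\in\mathbb L^N$ with $d-\gamma'\in A(\gamma)$ and $d\preceq\mathfrak g$.*

**Proof.** Call $(\gamma,d)\in\mathbb L^N\times\mathbb L^N$ a *pair* if $d-\gamma'\in A(\gamma)$. Pairs exist, because the graph of $A$ is nonempty. Suppose that none has $d\preceq\mathfrak g$. By Lemma 3.1(b), the leading monomial of $d$ in any pair is then $\mathfrak m^*$ for some $\mathfrak m\succ1$. Let $S$ be the set of all $\mathfrak m$ that arise in this way. For each $\mathfrak m\in S$, fix a corresponding pair $(\gamma_{\mathfrak m},d_{\mathfrak m})$.

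*Step 1: the curves $\gamma_{\mathfrak m}$ are compatible.* We claim that

$$\gamma_{\mathfrak m}-\gamma_{\mathfrak n}\preceq\max\{\mathfrak m,\mathfrak n\}\qquad(\mathfrak m,\mathfrak n\in S).$$

Otherwise, $\delta=\gamma_{\mathfrak m}-\gamma_{\mathfrak n}$ has a leading monomial $\mathfrak p$ greater than both $\mathfrak m$ and $\mathfrak n$. Take $\lambda=1/(\rho(\mathfrak p)\mathfrak g_{\nu(\mathfrak p)})>0$. By (2.2) and nonexpansiveness,

$$\|\delta\|\le\|\delta-\lambda\delta'\|+\lambda\|d_{\mathfrak m}-d_{\mathfrak n}\|.$$

The first term on the right is $\prec\mathfrak p$ by (3.2). So is the second, because $\mathfrak m^*,\mathfrak n^*\prec\mathfrak p^*$. This contradicts the definition of $\mathfrak p$.

*Step 2: a common approximation.* Define $\bar\gamma$ as follows. Its coefficient at a monomial $\mathfrak p$ is that of $\gamma_{\mathfrak m}$, for any $\mathfrak m\in S$ with $\mathfrak m\prec\mathfrak p$. The coefficient is zero if there is no such $\mathfrak m$. By Step 1 this is unambiguous. A strictly increasing sequence in the support of $\bar\gamma$ would lie in the support of a single $\gamma_{\mathfrak m}$. Hence $\bar\gamma\in\mathbb L^N$, and

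$$\bar\gamma-\gamma_{\mathfrak m}\preceq\mathfrak m\quad\text{for all }\mathfrak m\in S.$$

*Step 3: correction by a resolvent.* For positive $\lambda\in\mathbb L$, put

$$\delta_\lambda=J_\lambda(\bar\gamma-\lambda\bar\gamma')-\bar\gamma.$$

Then $-\bar\gamma'-\delta_\lambda/\lambda\in A(\bar\gamma+\delta_\lambda)$. Thus $(\bar\gamma+\delta_\lambda,d_\lambda)$ is a pair, where

$$d_\lambda=\delta_\lambda'-\delta_\lambda/\lambda. \tag{3.3}$$

Since $\gamma_{\mathfrak m}=J_\lambda(\gamma_{\mathfrak m}+\lambda(d_{\mathfrak m}-\gamma_{\mathfrak m}'))$, nonexpansiveness gives

$$\|\delta_\lambda\|\le2\|\bar\gamma-\gamma_{\mathfrak m}\|+\lambda\|(\bar\gamma-\gamma_{\mathfrak m})'\|+\lambda\|d_{\mathfrak m}\|\le C_{\mathfrak m}(\mathfrak m+\lambda\mathfrak m^*) \tag{3.4}$$

for each $\mathfrak m\in S$, with a real constant $C_{\mathfrak m}$.

For any positive $\kappa\in\mathbb L$, (2.2) also gives $\bar\gamma+\delta_\lambda=J_\kappa(\bar\gamma-\kappa\bar\gamma'+(1-\kappa/\lambda)\delta_\lambda)$. Therefore

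$$\|\delta_\lambda-\delta_\kappa\|\le|1-\kappa/\lambda|\,\|\delta_\lambda\|. \tag{3.5}$$

*Step 4: the case in which $\nu$ is unbounded on $S$.* Take $\lambda=1/\mathfrak g$. For any monomial $\mathfrak p\succ1$ of $\mathbb L$, there is $\mathfrak m\in S$ with $\nu(\mathfrak m)>\nu(\mathfrak p)$. Both $\mathfrak m$ and $\mathfrak m^*/\mathfrak g$ are then smaller than $\mathfrak p$, by Lemma 3.1(b). Hence (3.4) gives $\delta_\lambda\preceq1$. By (3.3) and Lemma 3.1(c), $d_\lambda\preceq\mathfrak g$, a contradiction.

*Step 5: the case in which $\nu$ has a maximum $j$ on $S$.* Let $S_j=\{\mathfrak m\in S:\nu(\mathfrak m)=j\}$. Its elements are smaller than all other elements of $S$.

Take $\lambda=1/(r\mathfrak g_j)$ with $r>0$ real. For $\mathfrak m\in S_j$ we have $\lambda\mathfrak m^*=\mathfrak m/r$. Thus (3.4) shows that $\delta_\lambda\preceq\mathfrak m$ for all $\mathfrak m\in S$. Also $\delta_\lambda\ne0$, because $d_\lambda\ne0$. By (3.5), used in both directions, the leading monomial $\mathfrak p$ of $\delta_\lambda$ does not depend on $r$.

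If $\mathfrak p\notin S$, then $\delta_\lambda\prec\mathfrak m$ for all $\mathfrak m\in S_j$. By (3.3) and Lemma 3.1(c), $d_\lambda\prec\mathfrak m^*$ for all these $\mathfrak m$.

If $\mathfrak p\in S$, then it is the least element of $S$, and so $\nu(\mathfrak p)=j$. We choose $r=\rho(\mathfrak p)$, and (3.2) gives $d_\lambda\prec\mathfrak p^*$.

In either case $d_\lambda\prec\mathfrak m^*$ for every $\mathfrak m\in S$. This contradicts the definition of $S$. □

**Proof of Theorem 3.1.** Write the graphs of $A$ and of the norm by quantifier-free formulas with integer coefficients and a vector $\pi$ of real parameters. Let $A_\pi$ be the operator obtained as $\pi$ varies. By quantifier elimination, there is a quantifier-free formula $\Pi(\pi)$ that holds for real $\pi$ exactly when these formulas define a norm and an operator that is m-accretive for it. Consider the sentence:

> For all constants $\pi$ satisfying $\Pi$, there exist $\gamma$, $d$ and $\varepsilon>0$ such that $d-\gamma'\in A_\pi(\gamma)$ and $|d_i|\le-\varepsilon'$ for $i=1,\dots,N$.

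It is a first-order sentence in the language of ordered differential rings.

Let $F$ be an H-closed extension of $\mathbb M$ with constant field $\mathbb R$, given by Theorem 2.1(a). It has small derivation. The sentence is true in $F$. Indeed, for real $\pi$ satisfying $\Pi$, Proposition 3.1 provides $\gamma$ and $d$ with $|d_i|\le C\mathfrak g$ for some real $C>0$, and we take $\varepsilon=C/\ell_\omega$.

By Theorem 2.1(b) and (c), the sentence is true in $\mathcal H$. There it gives (3.1), together with $\int_t^\infty|d_i|\le\varepsilon(t)$ for large $t$. □

### 3.2 Convergence results

We first identify the leading term of an asymptotic solution.

**Proposition 3.2** *In Theorem 3.1, $\gamma'$ is bounded. If $A$ has no zero, there exist a rational $\mu\in(0,1]$ and a vector $v\ne0$ such that*

$$J_\lambda(0)=\lambda^\mu(v+o(1))\quad(\lambda\to\infty),\qquad \gamma(t)=(t/\mu)^\mu(v+o(1))\quad(t\to\infty).$$

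*If in addition $A=\partial\varphi$, with $\varphi$ proper, lsc, convex and bounded below, then $\mu<1/2$.*

**Proof.** Fix $a_0\in A(z_0)$. For small real $\tau>0$, (2.2) gives

$$\|\gamma(t)-z_0\|\le\|\gamma(t)-\tau\gamma'(t)-z_0\|+\tau\|d(t)-a_0\|.$$

Letting $\tau\to0$, we obtain $\|\gamma-z_0\|'\le\|d\|+\|a_0\|$. Thus $\gamma(t)=O(t)$, and the limits of the components of $\gamma'$ must be finite.

Suppose that $A$ has no zero. If $\gamma$ were bounded, it would converge, with $\gamma'\to0$ and $d\to0$. Its limit would then be a zero of $A$. So $B=\|\gamma\|\to\infty$.

Put $u=\gamma/B$ and $\lambda(t)=B/B'$. Then $\lambda(t)\to\infty$, since $B'$ is positive and bounded. We have $\gamma'=\gamma/\lambda+Bu'$, and so (2.2) gives

$$\gamma=J_\lambda(\lambda(d-Bu')).$$

Now $\|d\|$ and $\|u'\|$ are integrable, whereas $B'$ and $B'/B$ are not. By Lemma 2.1(b),

$$\|\gamma-J_\lambda(0)\|\le B\,\frac{\|d\|}{B'}+B\,\frac{\|u'\|}{B'/B}=o(B).$$

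The semialgebraic curve $\lambda\mapsto J_\lambda(0)$ is therefore unbounded. Its Puiseux expansion has a leading term $\lambda^\mu v$ with $\mu>0$ rational. Hence $B\sim\|v\|(B/B')^\mu$, that is, $(B^{1/\mu})'\to\|v\|^{1/\mu}/\mu$. This gives the formula for $\gamma$. Also $\mu\le1$, because $\gamma=O(t)$.

Finally let $A=\partial\varphi$, with $\varphi$ bounded below, and put $a=d-\gamma'$. The subgradient inequality at $\gamma(t)$, applied on both sides of $t$, gives

$$(\varphi\circ\gamma)'=\langle a,\gamma'\rangle=\langle a,d\rangle-\|a\|^2.$$

Since $a$ is bounded, it follows that

$$\|a\|^2\ \text{is integrable.} \tag{3.6}$$

Hence $(B')^2$ is integrable. As $B'$ is asymptotic to a positive multiple of $t^{\mu-1}$, we get $\mu<1/2$. □

Note that (3.6) does not use the absence of zeros. The next theorem links asymptotic solutions to algorithms.

**Theorem 3.2** *Let $\varphi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be proper, lsc, convex and semialgebraic, and let $\gamma$ be an asymptotic solution for $\partial\varphi$. Let $s_k>0$ be bounded, with $t_k=\sum_{i<k}s_i\to\infty$. Suppose that $\xi_k\in\partial\varphi(z_k)$ for $k\ge1$, and that one of the following holds:*

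*(a) $z_{k+1}=z_k-s_k\xi_{k+1}$ for all $k\ge1$;*

*(b) $z_{k+1}=z_k-s_k\xi_k$ for all $k\ge1$, $\varphi$ is bounded below, and $\sum s_k^2\|\xi_k\|^2<\infty$.*

*Then $z_k-\gamma(t_k)$ converges.*

**Proof.** Write $j=k+1$ in case (a), and $j=k$ in case (b). We discard finitely many indices whenever needed.

The components of $a=d-\gamma'$ are bounded and eventually monotone. Therefore

$$\gamma(t_{k+1})=\gamma(t_k)-s_ka(t_j)+e_k,\qquad \|e_k\|\le\int_{t_k}^{t_{k+1}}\|d\|+s_k\|a(t_{k+1})-a(t_k)\|_1,$$

and $\sum\|e_k\|<\infty$. Define the convex functions

$$\Phi_t(w)=\varphi(\gamma(t)+w)-\varphi(\gamma(t))-\langle a(t),w\rangle.$$

They are nonnegative and vanish at $0$. With $w_k=z_k-\gamma(t_k)$ and $b_k=\xi_j-a(t_j)$, we have

$$w_{k+1}=w_k-s_kb_k-e_k,\qquad b_k\in\partial\Phi_{t_j}(w_j).$$

Put $\sigma_k=0$ in case (a), and $\sigma_k=s_k\|b_k\|$ in case (b). Then $\sum\sigma_k^2<\infty$, by (3.6) and Lemma 2.1(a). For every $u\in\mathbb R^N$, expanding squares gives, in cases (a) and (b) respectively,

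$$\begin{aligned}\|w_{k+1}-u\|^2&\le\|w_k-e_k-u\|^2-2s_k\langle b_k,w_j-u\rangle,\\ \|w_{k+1}+e_k-u\|^2&=\|w_k-u\|^2-2s_k\langle b_k,w_j-u\rangle+\sigma_k^2.\end{aligned}$$

Taking $u=0$, we get $\|w_{k+1}\|\le(\|w_k\|^2+\sigma_k^2)^{1/2}+\|e_k\|$. By induction, starting at some index $k_0$,

$$\|w_k\|\le\Big(\|w_{k_0}\|^2+\sum_{k_0\le i<k}\sigma_i^2\Big)^{1/2}+\sum_{k_0\le i<k}\|e_i\|. \tag{3.7}$$

So $\{w_k\}$ is bounded. For $u$ in any fixed bounded set, the subgradient inequality now yields a constant $C$ such that

$$\|w_{k+1}-u\|^2\le\|w_k-u\|^2-2s_k\big(\Phi_{t_j}(w_j)-\Phi_{t_j}(u)\big)+\sigma_k^2+C\|e_k\|. \tag{3.8}$$

In particular, with $u=0$,

$$\sum_k s_k\Phi_{t_j}(w_j)<\infty. \tag{3.9}$$

Call a bounded curve $u\in\mathcal H^N$ *admissible* if $\Phi_t(u(t))$ is finite for large $t$ and integrable. Such a curve has finite length and a limit $u_\infty$. Apply (3.8) with $u=u(t_j)$. By Lemma 2.1(a) and the finite length of $u$, the sequence $\|w_k-u(t_j)\|^2$ is nonincreasing up to summable errors. Hence $\|w_k-u_\infty\|$ converges.

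Let $Z$ be the closure of the set of limits of admissible curves. By approximation, $\|w_k-p\|$ converges for every $p\in Z$. It therefore suffices to show that some accumulation point of $\{w_k\}$ lies in $Z$.

Suppose not. Then there is a finite union $Q$ of closed balls that is disjoint from $Z$ and contains $w_k$ for all large $k$. The condition $\min_Q\Phi_t<\infty$ is semialgebraic in $(\gamma(t),a(t))$. It holds at $t=t_j$ for large $j$, so it holds for all large $t$.

Let $u(t)$ be the lexicographically least minimizer of $\Phi_t$ on $Q$. It is a semialgebraic function of $(\gamma(t),a(t))$. Thus $u\in\mathcal H^N$, and $\Phi_t(u(t))$ defines an element of $\mathcal H$. Since $\Phi_{t_j}(u(t_j))\le\Phi_{t_j}(w_j)$, (3.9) and Lemma 2.1(a) show that $u$ is admissible. Its limit belongs to $Q\cap Z$, a contradiction. □

## 4 The modified subgradient algorithm

We state the two algorithms of [10] together, with a constant deflection ratio $\alpha$. In the notation of [10], this means $\epsilon_k=\alpha s_k$.

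**Step 0.** Choose $(y_0,c_0)\in\mathbb R^m\times[0,\infty)$, $\alpha>0$ and $\beta\ge\eta>0$. Set $k=0$.

**Step 1 (Subproblem).** Find a minimizer $x_k$ of $L(\cdot,y_k,c_k)$ on $K$, and put $h_k=h(x_k)$. If $h_k=0$, stop.

**Step 2 (Dual update).** Choose $s_k$ according to one of the rules

- MSG-1: $\ \min\{\eta,\|h_k\|\}\le s_k\le\max\{\beta,\|h_k\|\}$,
- MSG-2: $\ \eta\le s_k\|h_k\|\le\beta$.

Set
$$y_{k+1}=y_k-s_kh_k,\qquad c_{k+1}=c_k+(1+\alpha)s_k\|h_k\|,$$
increase $k$ by one, and return to Step 1.

A change of scale turns this into a subgradient method. Define

$$z_k=\Big(y_k,\frac{c_k}{\sqrt{1+\alpha}}\Big),\qquad \varphi(y,r)=-q\big(y,r\sqrt{1+\alpha}\big),\qquad \xi_k=\big(h_k,-\sqrt{1+\alpha}\,\|h_k\|\big).$$

Since $L(x_k,\cdot,\cdot)$ is an affine majorant of $q$ that is exact at $(y_k,c_k)$, we have

$$\xi_k\in\partial\varphi(z_k),\qquad z_{k+1}=z_k-s_k\xi_k. \tag{4.1}$$

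The function $\varphi$ is bounded below, and it has a minimizer if and only if $D_*\ne\emptyset$.

### 4.1 Convergence results

The case $D_*\ne\emptyset$ is settled in [10]: MSG-1 stops at or converges to a dual solution, and MSG-2 stops. From now on we assume that $D_*=\emptyset$. Then $h_k\ne0$ for all $k$, by (4.1). We write

$$q_k=q(y_k,c_k),\qquad t_k=\sum_{i<k}s_i,\qquad R_k=\sum_{i<k}s_i\|h_i\|.$$

**Lemma 4.1** *For both rules, $s_k\|h_k\|$ is bounded, $R_k\to\infty$, the sequence $\{q_k\}$ increases to $\sup q$, and $\sum s_k\|h_k\|^2<\infty$.*

**Proof.** Since $h$ is bounded on $K$, there is $b>0$ with $s_k\|h_k\|\le b$ for all $k$. For MSG-2, clearly $R_k\to\infty$. If $\{R_k\}$ were bounded for MSG-1, then $\{z_k\}$ would converge, and the lower bound on $s_k$ would give $h_k\to0$. By (4.1) the limit would minimize $\varphi$, which is impossible.

For $i<k$, (2.1) gives, as in [10, Lemma 3.1],

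$$q_k\ge q_i+\alpha(R_k-R_i)\|h_k\|. \tag{4.2}$$

Thus $\{q_k\}$ increases. For fixed $(y,c)$ we have $c_k-c-\|y_k-y\|\to\infty$. By (2.1), $q_k\ge q(y,c)$ for large $k$, and so $q_k\to\sup q$.

The blocks $I_l=\{k:lb\le R_k<(l+1)b\}$ are finite and nonempty. Let $i_l$ be the first index in $I_l$. For $l\ge2$ and $k\in I_l$, (4.2) gives $\alpha b\|h_k\|\le q_{i_{l+1}}-q_{i_{l-2}}$. Since $\sum_{k\in I_l}s_k\|h_k\|\le2b$, we obtain

$$\sum_{k\in I_l}s_k\|h_k\|^2\le\frac2\alpha\,\big(q_{i_{l+1}}-q_{i_{l-2}}\big).$$

The right-hand sides are summable, because $q$ is bounded above. □

We can now prove our main result on MSG.

**Theorem 4.1** *Let (P) be feasible and semialgebraic, with $D_*=\emptyset$, and fix $\alpha>0$. There is a curve $\Gamma\in\mathcal H^{m+1}$, depending only on (P) and $\alpha$, such that for every run of MSG-1 the sequence*

$$(y_k,c_k)-\Gamma(t_k)$$

*converges. Moreover,*

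$$\Gamma(t)=t^\mu\big((\bar y,\bar c)+o(1)\big),$$

*where $\mu\in(0,1/2)$ is rational, $\bar c>0$, and $\|\bar y\|\le\bar c/(1+\alpha)$.*

**Proof.** The function $\varphi$ and the operator $\partial\varphi$ are semialgebraic. Let $\gamma$ be given by Theorem 3.1, and obtain $\Gamma$ by multiplying its last component by $\sqrt{1+\alpha}$.

For MSG-1 the stepsizes are bounded. Lemma 4.1 then gives $t_k\to\infty$ and

$$\sum s_k^2\|\xi_k\|^2=(2+\alpha)\sum s_k^2\|h_k\|^2<\infty.$$

So Theorem 3.2(b) applies. Proposition 3.2 gives the leading term, with $(\bar y,\bar c)\ne0$. The bounds on $\bar y$ and $\bar c$ follow from $\|y_k-y_0\|\le R_k$ and $c_k=c_0+(1+\alpha)R_k$. □

For instance, take $f(x)=x$, $h(x)=x^2$ and $K=[-1,1]$. Then $q(y,c)=-1/(4(c-y))$ when $c-y\ge1/2$, and one can take

$$\Gamma(t)=\frac{(3(2+\alpha)t/4)^{1/3}}{2+\alpha}\,(-1,\,1+\alpha).$$

The steps of MSG-2 do not tend to zero, so Theorem 3.2 does not apply to it. Its limiting direction can be found by an elementary argument, which works in every o-minimal structure over the real field [12]. The comparison with least-norm points is in the spirit of [17].

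**Theorem 4.2** *Let (P) be feasible, with $D_*=\emptyset$, and let $f$, $h$ and $K$ be definable in an o-minimal structure. For either stepsize rule, let $p_k$ be the point of least norm in $\{z:\varphi(z)\le\varphi(z_k)\}$. Then $\|z_k-p_k\|=o(\|z_k\|)$. Moreover, $y_k/c_k$ converges to a vector that depends only on (P) and $\alpha$.*

**Proof.** For $\tau>\inf\varphi$, let $p(\tau)$ be the point of least norm in $\{\varphi\le\tau\}$. As $\tau$ decreases to $\inf\varphi$, its norm increases to infinity. The direction $p(\tau)/\|p(\tau)\|$ is definable, so its components are eventually monotone [12, Chapter 3].

For large $k$, write $p_k=B_ku_k$ with $\|u_k\|=1$. By Lemma 4.1, $B_k$ increases to infinity and $\sum\|u_{k+1}-u_k\|<\infty$. The limit of $u_k$ depends only on $\varphi$.

Put $E_k=\|z_k-p_k\|$. The subgradient inequality gives

$$\|z_{k+1}-p_k\|^2\le E_k^2+s_k^2\|\xi_k\|^2.$$

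The least-norm property gives $\langle z_{k+1}-p_{k+1},u_{k+1}\rangle\ge0$. Since $B_k\le B_{k+1}$, it follows that

$$E_{k+1}\le\|z_{k+1}-B_ku_{k+1}\|\le\big(E_k^2+s_k^2\|\xi_k\|^2\big)^{1/2}+B_k\|u_{k+1}-u_k\|.$$

As in (3.7), we obtain

$$E_k\le O\big(R_k^{1/2}\big)+\sum_{k_0\le i<k}B_i\|u_{i+1}-u_i\|.$$

The last sum is $o(B_k)$ by dominated convergence. Since $B_k\le\|z_k\|$ and $R_k=O(\|z_k\|)$, we get $E_k=o(\|z_k\|)$. Hence $z_k/\|z_k\|$ has the same limit as $u_k$. The last coordinate of this limit is positive, because $y_k=O(c_k)$. □

Thus, in the scaled variables, both algorithms reach each dual value with asymptotically the least possible norm.

**Remark 4.1** Some tameness assumption is needed, even for convergence in direction. Take $f(x)=-\sqrt{|x|}$, $h(x)=x$ and $K=\{0\}\cup\{\zeta_l:l\ge1\}$. Here $\zeta_l=(-1)^l\delta_l^2$, with $0<\delta_{l+1}<\delta_l/2$ and $\delta_{l+1}/\delta_l\to0$. Then $D_*=\emptyset$.

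Run MSG-1 from $(0,0)$ with $\alpha=s_k=1$, so that $|y_k|\le c_k/2$. Suppose that $2/\delta_{l-1}\le c_k\le1/(3\delta_l)$. Then $L(\zeta_i,y_k,c_k)$ is nonnegative for $i<l$, at most $-\delta_l/2$ for $i=l$, and greater than $-\delta_l/2$ for $i>l$. Hence $x_k=\zeta_l$ throughout this range of $c_k$. The ratio of its endpoints tends to infinity, so $y_k/c_k$ accumulates at both $1/2$ and $-1/2$.

## 5 Nonexpansive maps and the method of multipliers

Theorem 3.1 is not limited to subdifferentials or to the Euclidean norm.

**Theorem 5.1** *Let $T:\mathbb R^N\to\mathbb R^N$ be semialgebraic and nonexpansive for a semialgebraic norm. There is $\gamma\in\mathcal H^N$ such that*

$$T^kx=\gamma(k)+O(1)\quad\text{for every }x.$$

*If $T$ has no fixed point, then $T^kx=k^\mu(v+o(1))$, where $\mu\in(0,1]$ is rational, $v\ne0$, and neither depends on $x$. In particular, $T^kx/\|T^kx\|$ converges.*

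**Proof.** Apply Theorem 3.1 to $A=I-T$. Then $\gamma'=T\gamma-\gamma+d$, and so

$$e_k:=\gamma(k+1)-T\gamma(k)=\int_k^{k+1}\big(\gamma'(t)-\gamma'(k)\big)\,dt+d(k).$$

The components of $\gamma'$ are bounded and eventually monotone, and $\sum\|d(k)\|<\infty$ by Lemma 2.1(a). Hence $\sum\|e_k\|<\infty$. The first claim now follows from

$$\|T^{k+1}x-\gamma(k+1)\|\le\|T^kx-\gamma(k)\|+\|e_k\|.$$

The second follows from Proposition 3.2. □

The theorem covers the Douglas–Rachford operator of every semidefinite program whose equality constraints are consistent, including weakly infeasible programs. With the maximum norm, it covers the Shapley operators of [5].

We turn to the method of multipliers. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lsc, convex and semialgebraic, and let $h$ be affine. We assume neither compactness nor feasibility. The method is

$$x_k\in\operatorname*{argmin}_x\Big\{f(x)-\langle y_k,h(x)\rangle+\frac{s_k}2\|h(x)\|^2\Big\},\qquad y_{k+1}=y_k-s_kh(x_k). \tag{5.1}$$

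Put $\varphi(y)=\sup_x\{\langle y,h(x)\rangle-f(x)\}$, and let $M_D=-\inf\varphi$ be the optimal value of the ordinary dual problem.

**Theorem 5.2** *Assume that the minimizers in (5.1) exist, that the $s_k>0$ are bounded, and that $t_k=\sum_{i<k}s_i\to\infty$. Then*

$$y_k=\theta_1(t_k)v_1+\dots+\theta_r(t_k)v_r+y_\infty+o(1) \tag{5.2}$$

*for some $y_\infty\in\mathbb R^m$. Here $0\le r\le m$, the vectors $v_i$ are orthonormal, and the germs $\theta_i\in\mathcal H$ satisfy $\theta_i\to+\infty$ and $\theta_{i+1}/\theta_i\to0$. The $v_i$ and $\theta_i$ depend only on $f$ and $h$.*

*Furthermore, every $x$ with $f(x)<\infty$ satisfies one of the following:*

*(a) the first nonzero number among $\langle v_1,h(x)\rangle,\dots,\langle v_r,h(x)\rangle$ is negative;*

*(b) all these numbers vanish, and $f(x)-\langle y_\infty,h(x)\rangle\ge M_D$.*

**Proof.** The point $x_k$ minimizes $f-\langle y_{k+1},h\rangle$, as in [20]. So $\varphi$ is proper and $h(x_k)\in\partial\varphi(y_{k+1})$. By Theorem 3.2(a), $y_k-\gamma(t_k)$ converges, where $\gamma$ is an asymptotic solution for $\partial\varphi$.

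If $\gamma$ is unbounded, put $v_1=\lim\gamma/\|\gamma\|$ and $\theta_1=\langle\gamma,v_1\rangle$. The curve $\gamma-\theta_1v_1$ belongs to $\mathcal H^m$, is orthogonal to $v_1$, and is $o(\theta_1)$. Repeating this at most $m$ times leaves a bounded curve, which converges. This proves (5.2).

By [16], the proximal point iterates satisfy $\varphi(y_k)\to\inf\varphi$ whenever $t_k\to\infty$. Hence

$$\liminf_k\big(f(x)-\langle y_k,h(x)\rangle\big)\ge M_D>-\infty.$$

Substituting (5.2) gives (a) or (b). □

**Remark 5.1** The tuple $(v_1,\dots,v_r,y_\infty)$ is a lexicographic multiplier. The vectors $v_i$ cut the domain of $f$ down to successive faces containing the feasible set, as in facial reduction [8]. On the last face, $y_\infty$ certifies the bound $M_D$ exactly. If $M_D=+\infty$, that face is empty and infeasibility is certified. Expansions of the form (5.2) describe convergence in the astral space of [14]. Compactness of that space gives such limits along subsequences, whereas here the whole sequence converges.

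**Remark 5.2** We close with the limits of these results. The bounded term in Theorem 5.1 need not converge, as a rotation shows. Sums of powers cannot replace Hardy field germs. For example, the map $T(x)=x+1+1/\max\{x,1\}$ is nonexpansive and semialgebraic, and $T^kx=k+\log k+O(1)$. Our proof identifies the leading term of $\gamma$, but it gives no closed formula for the later terms and no rate for the $o(1)$ errors. For MSG-2, and for definable data that are not semialgebraic, we have proved only the first-order statement of Theorem 4.2.
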